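# Limits of the Network Compatibility Condition for Localized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso (nLasso) fits one linear model per node of a graph from scalar labels. Jung and Tran proved that it is accurate under a network compatibility condition (NCC), and proposed to check this condition with network flows. We determine how far the NCC is from being necessary and how well it can be checked. With $p$ features, the cluster boundaries that nLasso tolerates can be heavier than the NCC permits by any factor below a constant $\gamma_p$, and by no factor above it. We identify $\gamma_p$ as the value of a variational problem on the sphere, with $\gamma_2=2$ and $\gamma_p\sim\sqrt{2p/\pi}$. Checking the NCC is coNP-hard already for two features, two clusters and two labels per cluster. For fully labeled data with two features, a cone program certifies the NCC constant up to the factor $1.478\ldots$. No efficiently checkable certificate does better, assuming the Unique Games Conjecture and NP ≠ coNP.

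## I. Introduction

Sensor readings, pixels and user records often come with a graph that says which data points are alike. When such data are too heterogeneous for one regression model, each node can be given its own. A single label cannot determine a weight vector with several entries, so the nodes must share information.

The nLasso [1] achieves this by penalizing differences of weight vectors along edges. Jung and Tran [2] bounded its error for localized linear regression under the NCC. They adapted the condition from [3], [4], where signal values are observed directly and the guarantees follow from the existence of network flows. On this basis, [2] states that flow algorithms can verify the NCC. Later work gives sufficient conditions for other losses [5]–[7]. To our knowledge, neither the necessity nor the complexity of the NCC has been determined.

In ordinary sparse recovery, the analogous null space property is necessary as well as sufficient [8]. Both it and the compatibility condition are hard to check [9], [10]. These facts do not transfer directly. The jumps of a piecewise constant signal cannot point in independent directions, which breaks the usual necessity proof. The hardness proofs use general design matrices, whereas here the number of features is fixed and only the graph grows.

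**Contribution.** We find the exact worst-case gap between the NCC and the recovery threshold for every $p$, and its order for every number of labels (Theorem 3). We then show that the NCC is coNP-hard in the setting of the synthetic experiment in [2], which has two features and two clusters (Theorem 4). Finally, we find the optimal loss in certifying the NCC for fully labeled data with two features (Theorem 6).

**Notation.** The Euclidean norm is $\|\cdot\|$, the unit sphere of $\mathbb R^p$ is $\mathbb S$, and $e_1$ is the first basis vector. For $p\ge2$, the pair $(v,\xi)$ is uniformly distributed over orthonormal pairs. For a $C^1$ function $f:\mathbb S\to\mathbb R$ with tangential gradient $\nabla f$, we put
$$\Lambda(f):=\mathbb E\sqrt{f(v)^2+(\xi^T\nabla f(v))^2}.$$

## II. Problem Formulation

A dataset consists of an undirected graph with edge weights $A_{ij}>0$, features $x_i\in\mathbb R^p$, a set $\mathcal M$ of $m\ge1$ labeled nodes, and a partition of the nodes into clusters $\mathcal C_1,\dots,\mathcal C_F$. The labels are
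$$y_i=x_i^T\bar w_i+\varepsilon_i,\qquad i\in\mathcal M.\tag{1}$$
The true signal $\bar w$ is piecewise constant, with value $\bar w^{\,l}$ on $\mathcal C_l$. We write $\|\varepsilon\|_1=\sum_{i\in\mathcal M}|\varepsilon_i|$.

The boundary $\partial$ is the set of edges between different clusters, and we assume it is nonempty. The other edges form the set $\bar\partial$. For a signal $w$ and an edge set $\mathcal S$, let
$$\|w\|_{\mathcal S}:=\sum_{\{i,j\}\in\mathcal S}A_{ij}\|w_i-w_j\|.$$
The total variation is $\|w\|_{\rm TV}=\|w\|_\partial+\|w\|_{\bar\partial}$.

## III. Network Lasso

With regularization parameter $\lambda=1/K$, an nLasso solution $\hat w$ is a minimizer of
$$J(w):=K\sum_{i\in\mathcal M}|y_i-x_i^Tw_i|+\|w\|_{\rm TV}.\tag{2}$$
Its analysis uses the seminorm
$$N(w):=K\sum_{i\in\mathcal M}|x_i^Tw_i|+\|w\|_{\bar\partial}.$$

**Definition 1** ([2])**.** The NCC holds with constants $K,L$ if $N(w)\ge(L/\sqrt p)\|w\|_\partial$ for all signals $w$.

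Let $\kappa\ge0$ be the largest valid value of $L/\sqrt p$ for a given $K$, and let $\kappa^*:=\sup_K\kappa$. The theorem of [2] says that $\kappa>1$ implies
$$\|\hat w-\bar w\|_{\rm TV}\le K\Big(1+\frac4{\kappa-1}\Big)\|\varepsilon\|_1.\tag{3}$$

Let $b_i$ be the total weight of the boundary edges at node $i$, and put $\|w\|_b:=\sum_ib_i\|w_i\|$. Then $\|w\|_\partial\le\|w\|_b$, with equality when $w$ is supported on one cluster. Since $N$ and $\|\cdot\|_b$ are sums over clusters,
$$\kappa=\max\{c:\ N(w)\ge c\|w\|_b\text{ for all }w\}.\tag{4}$$

## IV. Error Analysis for nLasso

The true signal has the same jump on all edges between two given clusters. We therefore replace $\|w\|_b$ by
$$B(w):=\sum_{l\ne k}\Big\|\sum_{i\in\mathcal C_l,\,j\in\mathcal C_k}A_{ij}w_i\Big\|,$$
where the outer sum is over ordered pairs. Let $\tau$ be the largest $c$ with $N\ge cB$. Let $\tau_0$ be the largest $c$ with $N(w)\ge c\|\sum_ib_iw_i\|$ for all $w$. The triangle inequality gives $\kappa\le\tau\le\tau_0$.

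The constant $\tau$ decides recovery. This is a form of the sign-dependent null space condition from analysis sparsity [11].

**Proposition 2.** *If $\tau>1$, every nLasso solution satisfies*
$$\|\hat w-\bar w\|_{\rm TV}\le K\Big(1+\frac{2(1+\tau/\kappa)}{\tau-1}\Big)\|\varepsilon\|_1.\tag{5}$$
*If $\tau<1$, there is a piecewise constant $\bar w$ for which every solution has $\|\hat w-\bar w\|_{\rm TV}>0$, even without noise.*

Since $\tau\ge\kappa$, the bound (5) implies (3). Multiplying all boundary weights by $s$ divides both $\kappa$ and $\tau$ by $s$. Thus $\tau/\kappa$ measures how much heavier the boundary can be than the NCC allows.

Our first main result determines how large this ratio can be. Set $\gamma_1:=1$ and, for $p\ge2$,
$$\gamma_p:=\inf_{f\in C^1(\mathbb S),\ \mathbb E[f(v)v]\ne0}\ \frac{\Lambda(f)}{\|\mathbb E[f(v)v]\|}.\tag{6}$$

**Theorem 3.**

*(a) For every dataset and every $K$,*
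$$\kappa\le\tau\le\tau_0\le\min\{\gamma_p,\ 4+6\sqrt{\ln 2m}\}\,\kappa.$$

*(b) For each $p$, the supremum of $\tau/\kappa$ is $\gamma_p$. With $p$ unrestricted and at most $m\ge256$ labels, it is at least $\sqrt{(\lfloor\log_4m\rfloor-2)/2}$. Both lower bounds hold for fully labeled two-cluster datasets with unit-norm features and $\kappa=\kappa^*$.*

*(c) We have $\gamma_2=2$ and $\sqrt{2(p-1)/\pi}\le\gamma_p\le\sqrt p+1$. As $p\to\infty$, $\gamma_p=(1+o(1))\sqrt{2p/\pi}$.*

*(d) For all $p\ge2$ and $t>1$, there is an instance of (1), (2) with $\tau\ge t$ and nonzero noise in which every solution satisfies*
$$\|\hat w-\bar w\|_{\rm TV}\ge\frac{\gamma_p}{5t}K\|\varepsilon\|_1.$$

In terms of the best constant $L=\sqrt p\,\kappa$, nLasso recovers all piecewise constant signals if $L>\sqrt p$, and fails for some if $L<\sqrt p/\gamma_p$. Every value strictly between these occurs with both outcomes. To see this, rescale the boundary in the examples of (b), and in a dataset with one boundary edge, where $\tau=\kappa$. The lower endpoint tends to $\sqrt{\pi/2}$, so recovery does not require $L$ to grow with $p$.

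By (a), the ratio $\tau/\kappa$ in (5) can be replaced by $\gamma_p$. By (d), a noise amplification of this order does occur outside the NCC.

The gap comes from observing only scalar labels. If whole weight vectors are observed, as in [4], then $\|w_i\|$ replaces $|x_i^Tw_i|$ in $N$. The substitution $w_i\mapsto\|w_i\|e_1$ then shows that $\kappa=\tau_0$.

## V. Verifying the NCC

For $p=1$ we may restrict (4) to $w\ge0$, so $\kappa$ is the value of a linear program. A second feature makes the problem hard. All inputs in this section are rational.

**Theorem 4.** *There is a constant $\epsilon_0>0$ such that, for datasets with $p=2$, two clusters and two labels per cluster, it is coNP-hard to distinguish*

- *$\kappa\ge1+\epsilon_0$ for a given $K$, from*
- *$\kappa\le1-\epsilon_0$ for every $K$.*

*The same holds for $\tau$ if the number of clusters is unrestricted.*

Unless NP = coNP, no polynomial-size family of flows, and no other efficiently checkable certificate, characterizes the NCC. The number of labels is minimal, since $\kappa=0$ whenever a cluster touching the boundary has fewer than $p$ labels.

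Approximate verification remains possible. The number $1/\tau_0$ is the maximum over unit vectors $\theta$ of the sublinear function
$$\sup\Big\{\theta^T\sum_ib_iw_i:\ N(w)\le1\Big\}.$$
Each value is given by a convex program, and a fine net of directions approximates the maximum. By Theorem 3, for fixed $p$ a constant number of these programs determines $\kappa$ up to any factor above $\gamma_p$. For fully labeled data with $p=2$, we can improve on this and find the best factor.

**Definition 5.** A *verifier with loss $c$* is a polynomial-time algorithm that reads a dataset, a number $t>0$ and a certificate of polynomial length. It accepts some certificate if $\kappa^*\ge ct$, and no certificate if $\kappa^*<t$.

Let $\beta\in(0,\pi/2)$ solve $\beta+\pi\sin\beta=\pi$, and put
$$\mu:=1/\cos\beta=1.478\ldots\tag{7}$$

**Theorem 6.** *Consider fully labeled datasets with unit-norm features in $\mathbb R^2$.*

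*(a) For every $c>\mu$ there is a verifier with loss $c$ that needs no certificate.*

*(b) Assume the Unique Games Conjecture. If there is a verifier with loss $c<\mu$, then NP = coNP.*

We use the conjecture only through the resulting hardness of Min-UnCut for every constant factor [12], [13]. Recent preprints announce proofs of both statements [14]. For partially labeled data with $p=2$, our results place the optimal loss between $\mu$ and $2$ under the same assumptions, but do not determine it.

## VI. Examples

Our examples use labels to confine weight vectors to subspaces. To *pin* node $i$ to a proper subspace $Z_i$, choose an orthonormal basis of $Z_i^\perp$. Label $i$ and give it the first basis vector as its feature. Give each further basis vector to a new labeled node of the same cluster, joined to $i$ with weight $K_0$. Unpinned nodes are unlabeled and have $Z_i=\mathbb R^p$.

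A signal on the original nodes is *admissible* if $w_i\in Z_i$ for all $i$. Let $d_i$ be the total weight of the original non-boundary edges at $i$.

**Lemma 7.** *Let $S$ be $\|\cdot\|_b$ or $B$, and let $c\ge0$. If $N\ge cS$, then $\|w\|_{\bar\partial}\ge cS(w)$ for all admissible $w$. The converse holds when $K\ge K_0\ge\max_i(d_i+cb_i)$.*

*Proof.* For the first claim, copy $w_i$ to the nodes attached to $i$. For the converse, the labels and new edges at $i$ contribute at least $K_0\operatorname{dist}(w_i,Z_i)$ to $N(w)$. Projecting $w_i$ onto $Z_i$ changes $\|w\|_{\bar\partial}-cS(w)$, computed on the original graph, by at most $(d_i+cb_i)\operatorname{dist}(w_i,Z_i)$. ∎

We take $K=K_0$ large and work with admissible signals, so that $\kappa=\kappa^*$ in the examples. An *anchor* is a node pinned to $\{0\}$ that forms a cluster with its attached nodes. If all boundary edges end in one anchor, then $B(w)=\|\sum_ib_iw_i\|$ for admissible $w$.

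For unit vectors $z,z'$ at angle $\delta\le\pi/2$ and real $r,r'$, we will use
$$\|rz-r'z'\|^2=(r-r')^2\cos^2\tfrac\delta2+(r+r')^2\sin^2\tfrac\delta2\ \ge\ (|r|+|r'|)^2\sin^2\tfrac\delta2.\tag{8}$$

**Two-Ring Dataset.** Identify $\mathbb R^2$ with $\mathbb C$. Let $n\ge5$, $\delta=2\pi/n$ and $z_j=e^{\mathrm ij\delta}$ for $j\in\mathbb Z_n$. Each of two clusters is a cycle with unit weights, whose node $j$ is pinned to $\mathbb Rz_j$. Corresponding nodes of the two cycles are joined with weight $b$.

It suffices to consider one cycle. For $w_j=f_jz_j$, write
$$\operatorname{Len}(f):=\sum_j\|f_{j+1}z_{j+1}-f_jz_j\|.$$
By (8), $\operatorname{Len}(f)\ge2\sin(\delta/2)\sum_j|f_j|$, with equality for $f\equiv1$. Hence $\kappa=2\sin(\delta/2)/b$.

Next, fix an angle $\omega$ and put $u_j=\mathrm ie^{\mathrm i((2j+1)\delta-\omega)}$. Summation by parts gives
$$\operatorname{Len}(f)\ge\sum_j\langle u_{j-1}-u_j,w_j\rangle=2\sin\delta\sum_jf_j\cos(j\delta-\omega)=2\sin\delta\,\Big\langle e^{\mathrm i\omega},\sum_jw_j\Big\rangle.$$
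Equality holds for $\omega=0$ and $f_j=\cos j\delta$. Thus $\tau=2\sin\delta/b$, and
$$\tau/\kappa=2\cos(\pi/n).\tag{9}$$
For $n=40$ and $b=0.3$, we get $\kappa\approx0.52$ and $\tau\approx1.04$. The guarantee (3) applies for no $K$, yet nLasso recovers every piecewise constant signal from exact labels.

**Cube Dataset.** Let $k\ge4$ and $p=\binom k2$. Take the cube $\{\pm1\}^k$ with unit edge weights. Pin the node $s$ to the line spanned by $z(s)=p^{-1/2}(s_rs_t)_{r<t}$, and join every node to one anchor with weight $1$. There are at most $p2^k\le4^k$ labels.

Adjacent nodes have $z(s)^Tz(s')=1-4/k$. The signal $w_s=z(s)$ therefore gives $\kappa\le\sqrt{2k}$.

For $w_s=f(s)z(s)$, let $I_r$ be the sum of $|f(s)-f(s')|$ over the edges in direction $r$. Pairing nodes along these edges gives $|\sum_sf(s)s_rs_t|\le\min\{I_r,I_t\}$. Hence
$$B(w)^2\le\frac1p\sum_{r<t}I_rI_t\le\Big(\frac1k\sum_rI_r\Big)^2.$$
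By (8), $\|w\|_{\bar\partial}\ge\sqrt{1-2/k}\,\sum_rI_r$. So $\tau\ge\sqrt{k(k-2)}$, and
$$\tau/\kappa\ge\sqrt{(k-2)/2}.\tag{10}$$

## References

[1] D. Hallac, J. Leskovec and S. Boyd, "Network Lasso: Clustering and optimization in large graphs," *Proc. KDD*, 2015.

[2] A. Jung and N. Tran, "Localized linear regression in networked data," arXiv:1903.11178.

[3] A. Jung, N. Tran Quang and A. Mara, "When is network Lasso accurate?" arXiv:1704.02107.

[4] N. Tran, S. Basirian and A. Jung, "When is network Lasso accurate: The vector case," arXiv:1710.03942.

[5] A. Jung, "Learning networked exponential families with network Lasso," arXiv:1905.09056.

[6] S. Yagishita and J. Gotoh, "Pursuit of the cluster structure of network Lasso: Recovery condition and non-convex extension," arXiv:2012.07491.

[7] Y. SarcheshmehPour, Y. Tian, L. Zhang and A. Jung, "Clustered federated learning via generalized total variation minimization," arXiv:2105.12769.

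[8] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[9] A. Tillmann and M. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inf. Theory*, 2014.

[10] E. Dobriban and J. Fan, "Regularity properties for sparse regression," *Commun. Math. Stat.*, 2016.

[11] S. Nam, M. Davies, M. Elad and R. Gribonval, "The cosparse analysis model and algorithms," *Appl. Comput. Harmon. Anal.*, 2013.

[12] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.

[13] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, 2010.

[14] OpenAI, "The Unique Games Theorem" and "Constant-factor hardness of Min-UnCut," preprints, github.com/openai/math, 2026.

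[15] M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin, "Approximating a finite metric by a small number of tree metrics," *Proc. FOCS*, 1998.

[16] J. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, 2005.

[17] J. Bourgain, H. Brezis and P. Mironescu, "Another look at Sobolev spaces," in *Optimal Control and Partial Differential Equations*, 2001.

[18] J. Håstad, "Some optimal inapproximability results," *J. ACM*, 2001.

[19] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Comput.*, 1994.

[20] L. Trevisan, "Max Cut and the smallest eigenvalue," *SIAM J. Comput.*, 2012.

[21] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships," *J. ACM*, 2002.

## VII. Proof of Proposition 2

Choose unit vectors $\theta_{lk}=-\theta_{kl}$ with $\theta_{lk}^T(\bar w^{\,l}-\bar w^{\,k})=\|\bar w^{\,l}-\bar w^{\,k}\|$. For every signal $h$,
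$$\|\bar w+h\|_\partial-\|\bar w\|_\partial\ge\sum_{l\ne k}\theta_{lk}^T\sum_{i\in\mathcal C_l,\,j\in\mathcal C_k}A_{ij}h_i\ge-B(h).\tag{11}$$

Suppose $\tau>1$. Theorem 3(a), proved independently below, gives $\kappa>0$. Put $h=\hat w-\bar w$ and $E=K\|\varepsilon\|_1$. From $J(\hat w)\le J(\bar w)$ and (11),
$$\|h\|_{\bar\partial}\le E+B(h),\qquad N(h)\le2E+B(h).$$
Since $B\le N/\tau$, we get $N(h)\le2E\tau/(\tau-1)$ and $B(h)\le2E/(\tau-1)$. Adding $\|h\|_\partial\le N(h)/\kappa$ to the bound on $\|h\|_{\bar\partial}$ proves (5).

Suppose $\tau<1$. Both $N$ and $B$ are sums over clusters, so some $h$ supported on one cluster $\mathcal C_l$ has $N(h)<B(h)$. Set $\bar w^{\,l}=0$. For $k\ne l$, let $\bar w^{\,k}$ be a unit vector in the direction of $\sum_{i\in\mathcal C_l,j\in\mathcal C_k}A_{ij}h_i$, or any unit vector if this sum is zero.

Without noise, the one-sided derivative of $J$ at $\bar w$ along $h$ is $N(h)-B(h)<0$. So $\bar w$ is not a minimizer. Neither is any $w$ with $\|w-\bar w\|_{\rm TV}=0$, since it has $J(w)\ge J(\bar w)$. ∎

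## VIII. Proof of Theorem 3

The upper bounds rescale the vectors $w_i$ so that they stop cancelling, while keeping their label terms under control. The orders $\sqrt p$ and $\sqrt{\ln m}$ are familiar from random partitions of Euclidean space [15], [16]. For a map $\Phi$ of $\mathbb R^p$, we write $\Phi w$ for the signal with values $\Phi(w_i)$.

**Lemma 8.** *Let $p\ge2$, let $f\in C^1(\mathbb S)$, and let $Q$ be a uniformly random orthogonal matrix. Define $\Phi_Q(u)=f(Qu/\|u\|)\,u$ and $\Phi_Q(0)=0$. Then*
$$\mathbb E\|\Phi_Q(u)-\Phi_Q(u')\|\le\Lambda(f)\|u-u'\|.$$

*Proof.* Let $u\ne0$ and $z=u/\|u\|$. Write a unit direction as $d=z\cos\alpha+z'\sin\alpha$ with a unit vector $z'\perp z$. Put $(v,\xi)=(Qz,Qz')$ and $D=\xi^T\nabla f(v)$. The derivative of $\Phi_Q$ at $u$ along $d$ is $f(v)d+zD\sin\alpha$. Its squared norm is
$$f(v)^2+2f(v)D\sin\alpha\cos\alpha+D^2\sin^2\alpha.$$
Replacing $\xi$ by $-\xi$ reverses only the middle term. By concavity of the square root, the expected norm is at most $\Lambda(f)$. Integrate along the segment from $u$ to $u'$. Segments through $0$ follow by continuity. ∎

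**The bound by $\gamma_p$.** For $p=1$, use $N(|w|)\le N(w)$. For $p\ge2$, scale $f$ so that $\theta=\mathbb E[f(v)v]$ is a unit vector. Then $\mathbb E[\theta^TQ\Phi_Q(u)]=\|u\|$. Lemma 8 and $\mathbb E|f(v)|\le\Lambda(f)$ give $\mathbb EN(\Phi_Qw)\le\Lambda(f)N(w)$. Therefore
$$\tau_0\|w\|_b=\tau_0\,\mathbb E\Big[\theta^TQ\sum_ib_i\Phi_Q(w_i)\Big]\le\Lambda(f)N(w).$$
By (4) and (6), $\tau_0\le\gamma_p\kappa$.

**The bound in terms of $m$.** Fix $w$. Let $\mathcal Z$ consist of the vectors $\pm w_i/\|w_i\|$ with $i\in\mathcal M$ and $w_i\ne0$, or of $\pm e_1$ if there are none. Let $g$ be a standard Gaussian vector and $\sigma=(8\ln2m)^{-1/2}$.

For $u\in\mathbb R^p$, let $z^*$ maximize $z^T(u+\sigma g)$ over $\mathcal Z$, and put $\phi_z(u)=\mathbb P(z^*=z)$. Then $\sum_z\phi_z=1$ and $\nabla\phi_z(u)=\mathbb E[g\mathbf 1\{z^*=z\}]/\sigma$. Hence $\sum_z|d^T\nabla\phi_z|\le\|d\|/\sigma$ for every $d$. Define
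$$\Phi_z(u)=\phi_z(u/\|u\|)\,u,\qquad\Phi_0(u)=\min_{z\in\mathcal Z}\operatorname{dist}(u,\mathbb Rz)\,e_1,$$
with $\Phi_z(0)=0$. Differentiating along segments gives $\sum_zN(\Phi_zw)\le(1+1/\sigma)N(w)$. The map $\Phi_0$ is 1-Lipschitz and vanishes at each $w_i$ with $i\in\mathcal M$, so $N(\Phi_0w)\le N(w)$.

For a unit vector $u$, let $c=\max_zz^Tu\in[0,1]$. The definition of $z^*$ gives
$$\mathbb E[u^Tz^*]\ge c-\sigma\,\mathbb E\max_zz^Tg\ge c-\sigma\sqrt{2\ln2m}=c-\tfrac12.$$
Thus $e_1^T\Phi_0(u)+\sum_zz^T\Phi_z(u)\ge\sqrt{1-c^2}+c-\frac12\ge\frac12$. Apply the definition of $\tau_0$ to $\Phi_0w$ and to each $\Phi_zw$, and add. By homogeneity, $\frac12\tau_0\|w\|_b\le(2+1/\sigma)N(w)$. This proves (a).

**Sharpness.** The second claim of (b) is (10) with $k=\lfloor\log_4m\rfloor$. For the first, let $p\ge2$ and fix a small $\eta>0$. We pass from $\Lambda$ to finite differences by mollification, as in [17].

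For $0<\delta\le\pi/2$, put $v'=v\cos\delta+\xi\sin\delta$. For bounded measurable $f$, define
$$\Lambda_\delta(f):=\frac{\mathbb E\|f(v)v-f(v')v'\|}{2\sin(\delta/2)}.$$
By (8), $\Lambda_\delta(f)\ge\mathbb E|f(v)|$.

Choose a smooth probability density $\psi$ on the orthogonal group, supported within operator norm distance $\eta$ of the identity. Let $\tilde f(v)=\int f(Qv)\psi(Q)\,dQ$. Rotation invariance and convexity give
$$\Lambda_\delta(\tilde f)\le\Lambda_\delta(f),\qquad\|\mathbb E[\tilde f(v)v]\|\ge(1-\eta)\|\mathbb E[f(v)v]\|.$$
Derivatives of $\tilde f$ can be moved onto $\psi$, so the $C^2$ norm of $\tilde f$ is at most a constant times $\mathbb E|f(v)|$. Taylor's theorem then gives $\Lambda(\tilde f)\le\Lambda_\delta(\tilde f)+C\delta\,\mathbb E|f(v)|$, where $C$ depends only on $p$ and $\psi$. Fix $\delta\le\eta/C$. By (6), every $f$ satisfies
$$(1-\eta)\gamma_p\|\mathbb E[f(v)v]\|\le(1+\eta)\Lambda_\delta(f).\tag{12}$$

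Partition $\mathbb S$ into finitely many cells $S_a$ of probability $q_a>0$ and diameter at most $\eta\sin(\delta/2)$, and choose $z_a\in S_a$. Create a node $a$ pinned to $\mathbb Rz_a$, and join it to a common anchor with weight $q_a$. Join distinct nodes $a,a'$ with weight $\mathbb P(v\in S_a,v'\in S_{a'})/\sin(\delta/2)$. Here and below, edges of weight zero are omitted.

For $w_a=f_az_a$, let $f$ equal $f_a$ on $S_a$. The diameter bound gives
$$\big|\|w\|_{\bar\partial}-\Lambda_\delta(f)\big|\le\eta\,\mathbb E|f(v)|,\qquad B(w)\le\|\mathbb E[f(v)v]\|+\eta\,\mathbb E|f(v)|.$$
Together with (12), this shows that $\tau\ge\gamma'$ for a number $\gamma'$ that tends to $\gamma_p$ as $\eta\to0$. The signal $w_a=z_a$ has $\|w\|_b=1$ and $\|w\|_{\bar\partial}\le1+\eta$, so $\kappa\le1+\eta$. This proves (b).

**The size of $\gamma_p$.** For $p=2$, the function $f(v)=v_1$ has $\Lambda(f)=1$ and $\|\mathbb E[f(v)v]\|=1/2$. So $\gamma_2\le2$, and equality follows from (9) and (a).

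For any $p\ge2$, integration by parts on the sphere gives $\mathbb E\nabla f(v)=(p-1)\mathbb E[f(v)v]$. A coordinate of a uniform unit vector in $\mathbb R^{p-1}$ has mean absolute value at least $\sqrt{2/(\pi(p-1))}$. Hence
$$\Lambda(f)\ge\mathbb E|\xi^T\nabla f(v)|\ge\sqrt{2(p-1)/\pi}\;\|\mathbb E[f(v)v]\|.$$

For the upper bound, take $f(v)=\operatorname{sign}(v_1)|v_1|^k$ with real $k\ge1$. Write a standard Gaussian vector as $g=Rv$, with $R=\|g\|$ independent of $v$. Since $(v_1,\xi_1)$ has the law of $(v_1,v_2)$,
$$\gamma_p\le\frac{\mathbb ER^{k+1}}{\mathbb ER^k}\cdot\frac{\mathbb E\big[|g_1|^{k-1}\sqrt{g_1^2+k^2g_2^2}\,\big]}{\mathbb E|g_1|^{k+1}}\le\sqrt{p+k}\;\mathbb E\sqrt{g_2^2+1/k}.$$
The first factor is bounded by Cauchy–Schwarz and $\mathbb ER^{k+2}=(p+k)\mathbb ER^k$. The second is bounded by Jensen's inequality with weight $|g_1|^{k-1}$ and $\mathbb E|g_1|^{k+1}=k\,\mathbb E|g_1|^{k-1}$. For $k=\sqrt p$, the result is at most $\sqrt p+1$ and is asymptotic to $\sqrt{2p/\pi}$. This proves (c).

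**Noise amplification.** In the sphere dataset above, multiply the boundary weights by $s=\gamma'/t$ and take $K>s$. Attach to each node $a$, with weight $2$, a new labeled node of the same cluster with feature $(2q_a/K)z_a$ and noise $2q_a/K$. All other labels are exact. Then $\tau\ge t$ and $K\|\varepsilon\|_1=2$.

Let $\bar w$ be $0$ on the first cluster and $R\theta$ on the anchor's cluster, where $R>0$ and $\theta$ is a unit vector with $\theta^T\sum_aq_az_a\ge0$. By (11) and $\tau>1$, every $h$ satisfies
$$J(\bar w+h)\ge sR+2\sum_aq_a(1-\|h_a\|).$$
Now take $h=z_a$ at $a$ and its attached nodes, and $h=0$ on the anchor's cluster. This gives $J\le1+\eta+s\sqrt{R^2+1}$, which is at most $1+2\eta+sR$ for large $R$. The error $h$ of any solution therefore has $\sum_aq_a\|h_a\|\ge\frac12-\eta$.

This error vanishes at the anchor. Otherwise, setting it to zero on that cluster would lower $J$ by at least $(K-s)\|h_{\rm anchor}\|$. So $\|h\|_{\rm TV}\ge s(\frac12-\eta)\ge2\gamma_p/(5t)$ for small $\eta$. This proves (d). ∎

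## IX. Proof of Theorem 4

Let $\operatorname{mc}(G)$ be the largest fraction of the edges of $G$ in a cut. There are rational constants $0<c_0<c_1<1$ for which it is NP-hard to distinguish $\operatorname{mc}(G)\ge c_1$ from $\operatorname{mc}(G)\le c_0$ [18]. We first encode cuts by three values, in the spirit of [19], and then enforce these values with two labels.

**Encoding cuts.** Put $T_1=(4,3)$, $T_2=(4,-3)$ and $T_3=(8,0)$. The distance between $T_1$ and $T_2$ is $6$, and both are at distance $5$ from $T_3$.

Let $G$ have $M$ edges. Form $G'$ by replacing each edge with two paths, one for each orientation $(a,a')$. Such a path is $a,i,j,a'$, with new nodes $i,j$ and edge weights $1/M$. Give the nodes the lists
$$\mathcal L_a=\mathcal L_{a'}=\{T_1,T_2\},\qquad\mathcal L_i=\{T_2,T_3\},\qquad\mathcal L_j=\{T_1,T_3\}.$$
Among signals respecting the lists, the least length of this path is $6$ if $(w_a,w_{a'})=(T_2,T_1)$, and $10$ otherwise. So the least total variation $\|w\|_{G'}$ of such a signal is $20-4\operatorname{mc}(G)$. The weighted degrees $d'_i$ of $G'$ sum to $12$.

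**Three penalties.** Add nodes $1,2,3$. Pin nodes $1$ and $2$ to $\mathbb RT_1$ and $\mathbb RT_2$, and put $\ell=(\|w_1\|+\|w_2\|)/10$. Define
$$H=\|w_1-w_2\|-6\ell,\qquad P=\|w_3-w_1\|+\|w_3-w_2\|-\tfrac85\|w_3\|+\tfrac{14}5\ell.$$
For a node $i$ of $G'$ with list $\{T_k,T_l\}$, define
$$V_i=(1+\|T_l\|)\|w_i-w_k\|+(1+\|T_k\|)\|w_i-w_l\|-\|T_k-T_l\|(\|w_i\|+\ell).$$

*(i) Let $w_1=r_1T_1$ and $w_2=r_2T_2$, with $|r_1|+|r_2|=2$ and $r_1+r_2\ge0$. Then $H\ge0$, with equality exactly at $r_1=r_2=1$.*

This follows from $\ell=1$ and $\|w_1-w_2\|^2=16(r_1-r_2)^2+9(r_1+r_2)^2$.

*(ii) If $w_1=T_1$ and $w_2=T_2$, then $P\ge0$, with equality exactly at $w_3=T_3$.*

Write $w_3=(4+h\cos\alpha,\ s\sin\alpha)$ with $h\ge0$ and $s=\sqrt{h^2+9}$. Its distances to $T_1$ and $T_2$ sum to $2s$, and
$$\|w_3\|^2=25+h^2+8h\cos\alpha-9\cos^2\alpha\le25s^2/9.$$
If $h\le9/4$, then $s\le15/4$ and $P\ge\frac{14}5-\frac23s>0$. If $h>9/4$, then $\|w_3\|\le4+h$, with equality only for $\cos\alpha=1$. In this case $P\ge\frac25(5s-4h-9)\ge0$ by Cauchy–Schwarz, and the last inequality is an equality only for $h=4$.

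*(iii) If $w_k=T_k$ for $k=1,2,3$, then $V_i\ge0$, with equality exactly when $w_i\in\mathcal L_i$.*

Here $V_i$ is the sum of
$$\|w_i-T_k\|+\|w_i-T_l\|-\|T_k-T_l\|$$
and
$$\|T_l\|\|w_i-T_k\|+\|T_k\|\|w_i-T_l\|-\|T_k-T_l\|\|w_i\|.$$
The first expression is nonnegative and vanishes exactly on the segment $[T_k,T_l]$. The second is nonnegative by Ptolemy's inequality. On that segment it vanishes exactly at the endpoints, because $T_k$ and $T_l$ are linearly independent.

**The dataset.** Let $t=20-2(c_0+c_1)$ and $\eta=\frac23(c_1-c_0)$. For positive integers $W_1$ and $W_2\le W_3$ chosen below, put
$$\Psi_1=\|w\|_{G'}-t\ell+W_1\sum_id'_iV_i,\qquad\Psi_2=\Psi_1+W_2P,\qquad\Psi=\Psi_2+W_3H.$$
The coefficient of $\ell$ in $\Psi$ is negative. Hence
$$\Psi=\sum_{\{i,j\}}A_{ij}\|w_i-w_j\|-\sum_ib_i\|w_i\|$$
with nonnegative rational coefficients. Use the $A_{ij}$ as the edge weights of one cluster, and join each node $i$ to a common anchor with weight $b_i$. Each cluster has two labels. By Lemma 7, with $K=K_0$ as specified there, $\kappa\ge1$ if $\Psi\ge0$ on admissible signals.

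**Graphs with small cuts.** We use an elementary fact. Let $V\ge0$ be continuous on a closed subset of a Euclidean space, with finite nonempty zero set $Z$ and at least linear growth. Given $D,\eta'>0$, we have $WV\ge D\operatorname{dist}(\cdot,Z)-\eta'$ for all large $W$. Indeed, $V/\operatorname{dist}(\cdot,Z)$ is bounded away from zero where the distance is at least $\eta'/D$. The fact applies to each of (i)–(iii).

Suppose $\operatorname{mc}(G)\le c_0$. By homogeneity, evenness and continuity, it suffices to prove $\Psi\ge0$ under the normalization in (i).

1. Choose $W_1$ so that $W_1V_i\ge\operatorname{dist}(w_i,\mathcal L_i)-\eta/12$ in case (iii). Moving each $w_i$ to the nearest point of its list changes $\|w\|_{G'}$ by at most $\sum_id'_i\operatorname{dist}(w_i,\mathcal L_i)$. Hence $\Psi_1\ge20-4c_0-t-\eta=2\eta$ whenever $w_k=T_k$ for $k=1,2,3$.
2. The function $\Psi_1$ is Lipschitz in $w_3$. By (ii), we can choose $W_2$ so that $\Psi_2\ge\eta$ whenever $w_1=T_1$ and $w_2=T_2$.
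3. The function $\Psi_2$ is Lipschitz in $(r_1,r_2)$. By (i), we can choose $W_3$ so that $\Psi\ge0$ throughout.

Since $\sum_id'_i=12$, the Lipschitz constants and $W_1,W_2,W_3$ can be chosen independently of $G$. Thus the reduction runs in polynomial time, and $\kappa\ge1$.

**Graphs with large cuts.** Suppose $\operatorname{mc}(G)\ge c_1$. Take $w_k=T_k$ and an optimal signal respecting the lists. Then $\Psi\le-3\eta$, while $\|w\|_b$ is bounded by an absolute constant. For every $K$, we get $\kappa\le1+\Psi/\|w\|_b\le1-2\epsilon_0$ with an absolute rational constant $\epsilon_0>0$.

Dividing the boundary weights by $1+\epsilon_0$ gives the stated gap. Finally, if each node receives its own anchor, then any two clusters share at most one edge. In that case $B=\|\cdot\|_b$ and $\tau=\kappa$, which proves the last claim. ∎

## X. Proof of Theorem 6

Both parts rest on the following inequality.

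**Lemma 9.** *If $f$ is Lipschitz and $f(\varphi+\pi)=-f(\varphi)$, then*
$$\int_0^\pi\sqrt{f^2+f'^2}\ge\mu\int_0^\pi|f|.$$
*The constant is optimal, also among $C^1$ functions.*

*Proof.* By (7),
$$\int_{-1}^1\frac{ds}{\mu-\sqrt{1-s^2}}=\frac{2(\pi-\beta)}{\sin\beta}-\pi=\pi.$$
So there is a function $s:[0,\pi]\to[-1,1]$ with $s'=\mu-\sqrt{1-s^2}$, $s(0)=-1$ and $s(\pi)=1$.

The function $f$ has a zero, so after a shift $g=|f|$ vanishes at $0$ and $\pi$. By Cauchy–Schwarz, almost everywhere
$$\sqrt{g^2+g'^2}\ge g\sqrt{1-s^2}-sg'.\tag{13}$$
Integration by parts proves the inequality.

For $g=1/s'$, we have $g'=-gs/\sqrt{1-s^2}$, so (13) is an equality. This $g$ is continuous, smooth in the interior and monotone on each half of $[0,\pi]$. Integration by parts now gives
$$\int_0^\pi\sqrt{g^2+g'^2}=\mu\int_0^\pi g-g(0)-g(\pi).$$
Smooth monotone cutoffs on shrinking intervals at the two ends add at most $g(0)+g(\pi)+o(1)$ to the left side. Extend the resulting function by $f(\varphi+\pi)=-f(\varphi)$. ∎

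**The verifier.** Let $z_i\perp x_i$ be unit vectors. By Lemma 7, $\kappa^*$ is the infimum of $\|w\|_{\bar\partial}/\|w\|_b$ over signals with $w_i\in\mathbb Rz_i$ and $\|w\|_b>0$. Choose signs $s_{ij}$ with $s_{ij}z_i^Tz_j\ge0$, and consider the cone program
$$\kappa_0:=\min\Big\{\sum_{\{i,j\}\in\bar\partial}A_{ij}\|r_iz_i-s_{ij}r_jz_j\|:\ r\ge0,\ \sum_ib_ir_i=1\Big\}.$$
Taking $r_i=\|w_i\|/\|w\|_b$ shows that $\kappa_0\le\kappa^*$.

Conversely, let $f$ be an odd $C^1$ function on the circle. The map of Lemma 8 then satisfies $\Phi_Q(-u)=\Phi_Q(u)$. For an optimal $r$, the admissible signal $w_i=\Phi_Q(r_iz_i)$ therefore has
$$\mathbb E\|w\|_{\bar\partial}\le\Lambda(f)\kappa_0,\qquad\mathbb E\|w\|_b=\mathbb E|f(v)|.$$
By Lemma 9, the infimum of $\Lambda(f)/\mathbb E|f(v)|$ is $\mu$. Thus $\kappa_0\le\kappa^*\le\mu\kappa_0$.

Projection onto a ball is 1-Lipschitz, so we may impose $r_i\le1/\min_{j:b_j>0}b_j$. The ellipsoid method then computes, in polynomial time, a lower bound on $\kappa_0$ with error at most $(c/\mu-1)t$. Accepting when this bound is at least $t$ proves (a).

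**A discrete form of Lemma 9.** Use the notation of the two-ring dataset with $n$ even, and suppose $f_{j+n/2}=-f_j$. Let $\tilde f$ interpolate the values $f_j$ linearly at the angles $j\delta$. Put $\bar f_j=(f_j+f_{j+1})/2$, $\Delta_j=f_{j+1}-f_j$ and $\ell_j=\|f_{j+1}z_{j+1}-f_jz_j\|$.

On the $j$th interval, Cauchy–Schwarz and (8) give
$$\int\sqrt{\tilde f^2+\tilde f'^2}\le\sqrt{\delta^2\bar f_j^2+(1+\delta^2/12)\Delta_j^2}\le(1+O(\delta^2))\ell_j,$$
$$\tfrac\delta2(|f_j|+|f_{j+1}|)\le\delta|\bar f_j|+\tfrac\delta2|\Delta_j|\le\int|\tilde f|+O(\delta)\ell_j.$$
Sum over $j$ and apply Lemma 9. For any $\eta>0$, we can thus fix $n$ so that all such $f$ satisfy
$$\operatorname{Len}(f)/\delta\ge(\mu-\eta)\sum_j|f_j|.\tag{14}$$

**The hard problem.** For a graph $G$ with edge weights $\omega_{aa'}$, put
$$U(g)=\sum_{\{a,a'\}}\omega_{aa'}|g_a+g_{a'}|,$$
and let $U^*$ be the minimum of $U$ over vectors with entries $\pm1$.

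Assume the Unique Games Conjecture. For all $\varrho\in(-1,0)$ and small $\epsilon>0$, it is NP-hard to distinguish weighted graphs with $\operatorname{mc}\ge(1-\varrho)/2-\epsilon$ from those with $\operatorname{mc}\le\arccos(\varrho)/\pi+\epsilon$ [12], [13]. Let $\varrho\to-1$ and rescale the weights. For every small $\eta>0$, it is then NP-hard to distinguish $U^*\le\eta$ from $U^*\ge2$.

We claim that if $U^*\ge2$, there is a probability vector $q$ of polynomial bit length with
$$U(g)\ge2\sum_aq_a|g_a|\quad\text{for all real }g.\tag{15}$$
This is a bound on a node-weighted form of the bipartiteness ratio [20]. We prove it by correlated sampling [21].

Consider the linear program that maximizes $\sum_aq_a$ over $q\ge0$, subject to $\sum_aq_a|g_a|\le U(g)$ for all $g$ with entries in $\{0,\pm1\}$. A feasible dual solution consists of weights $\nu_g\ge0$ with $\sum_g\nu_g|g_a|\ge1$ for every $a$. Draw vectors independently with probabilities proportional to $\nu$, and multiply each by an independent random sign. Let $Y_a$ be the first nonzero value drawn at $a$.

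Condition on the first draw $g$ that is nonzero at $a$ or $a'$. Whether it is nonzero at one or at both, the conditional mean of $|Y_a+Y_{a'}|$ is $|g_a+g_{a'}|$. Such vectors have total $\nu$-weight at least $1$. Hence
$$U^*\le\mathbb EU(Y)\le\sum_g\nu_gU(g).$$
By duality, the linear program has value at least $2$. Normalizing an optimal vertex, which has polynomial bit length, gives (15) for vectors with entries in $\{0,\pm1\}$. For real $g$, apply this to $\operatorname{sign}(g_a)\mathbf 1\{|g_a|>r\}$ and integrate over $r>0$.

**The reduction.** Given $G$ and any probability vector $q$, form one cluster with nodes $(a,j)$, where $a$ is a vertex of $G$ and $j\in\mathbb Z_n$. Pin $(a,j)$ to $\mathbb Rz_j$ and join it

- to $(a,j+1)$ with weight $q_a/\delta$;
- to $(a',j+n/2)$ with weight $\omega_{aa'}$, for each neighbor $a'$ of $a$;
- to a common anchor with weight $q_a$.

This dataset is fully labeled. Take $K_0=\max_i(d_i+2b_i)$. An admissible signal $w_{a,j}=f_{a,j}z_j$ has $\|w\|_b=\sum_{a,j}q_a|f_{a,j}|$ and
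$$\|w\|_{\bar\partial}=\sum_a\frac{q_a}\delta\operatorname{Len}(f_a)+\sum_{\{a,a'\}}\omega_{aa'}\sum_j|f_{a,j}+f_{a',j+n/2}|.\tag{16}$$

If $U^*\le\eta$, take $f_{a,j}=g_a$ for an optimal sign vector $g$. This gives $\kappa^*\le1+\eta$ for every $q$.

If $U^*\ge2$, take $q$ from (15). Split $f=f^++f^-$, where $f^\pm_{a,j}=(f_{a,j}\pm f_{a,j+n/2})/2$. The seminorm $\operatorname{Len}$ is invariant under a shift by $n/2$, so $\operatorname{Len}(f_a)\ge\operatorname{Len}(f_a^-)$. Pairing $j$ with $j+n/2$ shows that the second sum in (16) is at least $\sum_jU(f^+_{\cdot,j})$. By (14) and (15),
$$\|w\|_{\bar\partial}\ge\sum_{a,j}q_a\big((\mu-\eta)|f^-_{a,j}|+2|f^+_{a,j}|\big)\ge(\mu-\eta)\|w\|_b.$$

To make the data rational, replace $1/\delta$ by a nearby rational number and the $z_j$ by nearby rational unit vectors, keeping $z_{j+n/2}=-z_j$. Since $n$ is fixed, constant precision changes (16) by at most $\eta\|w\|_b$. The two cases become $\kappa^*\le1+2\eta$ for every $q$, and $\kappa^*\ge\mu-2\eta$ for some $q$.

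Now suppose a verifier has loss $c<\mu$. Choose a rational $\eta>0$ so that $t=1+3\eta$ satisfies $ct\le\mu-2\eta$. If $U^*\ge2$, some $q$ and some certificate make the verifier accept. If $U^*\le\eta$, no such pair exists. The negative instances of an NP-hard problem thus have polynomially checkable witnesses, and NP = coNP. ∎
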